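# Can Weak Dependence Reduce the Prokhorov Distance Between the Uniform Distribution and its Empirical Measure?

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider $n$ observations, each uniformly distributed over $[0,1]^d$, $d\ge2$. When they are independent, the Prokhorov distance between their empirical measure and the uniform distribution is of order $(\log n)^{3/4}n^{-1/2}$ for $d=2$ and $(\log n/n)^{1/d}$ for $d\ge3$. We show that these orders remain lower bounds in probability for every absolutely regular sequence, however slowly it mixes. They are almost sure lower bounds for every sequence which is strongly mixing at a polynomial rate. Neither stationarity nor any nondegeneracy is assumed. For $d\ge3$, slower strong mixing can help: if $\lambda$ is a sufficiently regular function between $\log\log$ and $\log$, the best order compatible with the strong mixing rate $e^{-\lambda}$ is $(\lambda(n)/n)^{1/d}$.

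## 1. Introduction

Throughout, $d\ge2$, $P$ is the uniform distribution over $[0,1]^d$, and each of the random variables $x_1,x_2,\dots$ has law $P$. We put $P_n=n^{-1}\sum_{s\le n}\delta_{x_s}$ and study

$$\rho_n=\inf\{\varepsilon>0:\ P_n(A)\le P(A^\varepsilon)+\varepsilon\ \text{ for all Borel sets }A\},$$

where $A^\varepsilon$ is the open $\varepsilon$-neighbourhood of $A$ for the supremum norm. We write $Lx=\log\max(x,e)$ and

$$\omega=3/4\ \text{ if }d=2,\qquad \omega=1/d\ \text{ if }d\ge3 .$$

The inequality $\rho_n\ge cn^{-1/d}$ holds for any $n$ points (Bakhvalov (1959)). Our concern is the logarithmic factor which randomness adds to this bound.

*Independent Observations*

Dudley (1969) asked for the order of $\rho_n$. Massart (1988) located it almost surely between $(Ln/n)^{1/d}$ and $((Ln)^2/n)^{1/d}$. The minimax matching theorems of Leighton and Shor (1989) and of Shor and Yukich (1991) then gave the exact order, namely

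$$(Ln)^{\omega}\,n^{-1/d}.\tag{1.1}$$

For the $\infty$-Wasserstein distance in the plane, Cheng, Otto, Palmieri and Wachtel (2026) have recently shown that the normalized mean converges.

*Dependent Observations*

Massart also proved an upper bound of order $n^{-1/d}$, up to a power of $Ln$, for a class of weakly dependent sequences which includes those with geometric strong mixing. His lower bound rests on a Gaussian approximation and concerns independent observations only. Later work on dependent samples deals mainly with upper bounds for Wasserstein distances; see Boissard and Le Gouic (2014) and Bobkov and Ledoux (2021). Lower bounds are known for Markov processes under spectral assumptions; see Wang (2024). We know of no extension of the Leighton–Shor lower bound to general mixing sequences.

We ask *whether a weakly dependent sequence can converge faster than (1.1)*. Dependence can certainly remove fluctuations. With independent antithetic pairs $x_{2s}=(1,\dots,1)-x_{2s-1}$, for instance, $P_{2n}-P$ vanishes on every half of the cube cut by a fixed hyperplane through its centre. A lower bound for all mixing sequences must therefore allow degenerate covariances.

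Let $\|\cdot\|$ be the total variation distance, defined as a supremum over events. For $g\ge1$, compare the past $(x_s)_{s\le k}$ with the future $(x_s)_{s\ge k+g}$.

- The coefficient $\alpha(g)$ is the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over $k$, past events $E$ and future events $F$.
- The coefficient $\beta(g)$ is the supremum over $k$ of the distance between the joint law of past and future and the product of their laws.

The sequence is *strongly mixing* if $\alpha(g)\to0$ and *absolutely regular* if $\beta(g)\to0$. The letters $c$, $C$, $\gamma$ denote positive constants which depend at most on $d$.

*Statement of the results*

**Theorem 1.** *(Absolute regularity never helps). For any $d\ge2$, any sequence with marginals $P$ and any $n$,*

$$\Pr\big(\rho_n<c\,(Ln)^{\omega}n^{-1/d}\big)\le C\big(\beta(\lceil\sqrt n\,\rceil)+n^{-\gamma}\big).$$

**Theorem 2.** *(Lower bound under strong mixing). Let $\kappa_n=\min\big(\log n,\ \log(1/\alpha(\lceil\sqrt n\,\rceil))\big)$. For any $d\ge2$, any sequence with marginals $P$ and any $n$,*

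$$\Pr\big(\rho_n<c\,\kappa_n^{\omega}\,n^{-1/d}\big)\le Ce^{-\gamma\kappa_n}.$$

*If $\alpha(g)=O(g^{-a})$ for some $a>0$, there is a constant $c(a,d)>0$ such that*

$$\liminf_n\ n^{1/d}(Ln)^{-\omega}\rho_n\ge c(a,d)\quad\text{a.s.}$$

**Theorem 3.** *(Slow strong mixing can help). Let $d\ge3$. Let $\lambda$ be nondecreasing on $[1,\infty)$, with $LLx\le\lambda(x)\le Lx$ and $\lambda(x^2)\le2\lambda(x)$. There is a stationary sequence with marginals $P$ such that $\alpha(g)\le e^{-\lambda(g)}$ for all $g$ and*

$$\limsup_n\ (n/\lambda(n))^{1/d}\rho_n\le C\quad\text{a.s.}$$

*Comments*

Theorem 1 applies to all $\varphi$-mixing sequences with marginals $P$. It also applies to all stationary aperiodic Harris chains with invariant law $P$, reversible or not (see Bradley (2005)). Its constant does not depend on the sequence, and its order is optimal by (1.1). The $\infty$-Wasserstein distance dominates $\rho_n$, so Theorems 1 and 2 hold for it too.

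By Theorem 2, $n^{1/d}\rho_n\to\infty$ in probability for every strongly mixing sequence. If $\alpha\le e^{-\lambda}$ with $\lambda$ as in Theorem 3, then $\kappa_n\ge\lambda(n)/2$ for $n\ge3$. So the two theorems match when $d\ge3$.

In these dimensions the polynomial rate is the exact threshold. Indeed, given positive numbers $a_g=g^{-o(1)}$, choose a nondecreasing concave function $\varphi\ge0$ with $\varphi(y)=o(y)$ and $\varphi(\log g)\ge\log(1/a_g)$. Theorem 3 with $\lambda(x)=\min(Lx,\max(LLx,\varphi(\log x)))$ gives $\alpha(g)=O(a_g)$ and $\rho_n=o((Ln/n)^{1/d})$ a.s. We do not know whether Theorem 2 is sharp in the plane for rates slower than polynomial.

The lower bounds come from statistics which inspect one small cube at a time. In the plane we add and remove triangles at successive scales, following Shor (1986); see also Ding and Wirth (2023). We choose the signs by a Riesz product, in such a way that arbitrary clusters of observations contribute nonnegatively. To avoid a mixing rate in Theorem 1, we condition on the contents of many random cubes. This combines the "pinning" of Montanari (2008) with the merging of predictions of Blackwell and Dubins (1962), in the Hellinger form of Kabanov, Liptser and Shiryaev (1977).

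Part A proves Theorems 1 and 2, and Part B proves Theorem 3.

## A. The Lower Bounds

## 2. Blocks and Local Tests

In Part A we view the cube as the torus $\mathbb T$. This only enlarges neighbourhoods. We write $B(x,t)$ for the closed ball, and count points with multiplicity. Let $\mu$ be an integer, larger than a constant depending on $d$, and put

$$N=2^{12\mu},\quad M=N^{10},\quad g=\lceil\sqrt n\,\rceil,\quad r=c_0\,\mu^\omega n^{-1/d},\quad \Delta=\lceil(n/N)^{1/d}\rceil^{-1}.$$

The small constant $c_0=c_0(d)$ is fixed in Sections 3 and 4. We assume that

$$n\ge N^{60d}.\tag{2.1}$$

Then $2^{-d}N\le n\Delta^d\le N$ and $r\le\min(\Delta,1/N)$. For $z\in\mathbb T$ let $Q_z=z+[-\Delta/2,\Delta/2)^d$.

Divide $\{1,\dots,n\}$ into $M$ consecutive intervals whose lengths differ by at most one, and remove the last $g$ indices from each. This leaves *blocks* $J_1,\dots,J_M$ of size at most $2n/M$. Delete $x_s$, $s\in J_i$, if $B(x_s,\Delta)$ contains more than $N^2$ observations of the same block. Let $\xi_i$ be the counting measure of the remaining observations of $J_i$, and let $\xi=\sum_i\xi_i$. In particular $\xi_i(Q_z)\le N^2$ for all $i$ and $z$.

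(2.2) *Definition.* The measure $\xi$ is *balanced* if $\xi(\mathbb T)\ge n-nN^{-3/4}$ and $\xi(A)\le nP(A^r)+nN^{-3/4}$ for all Borel sets $A$.

**Lemma 1.** *If $\rho_{n'}<r$ for some $n'\in[n,n+n/N]$, then $\xi$ is balanced.*

*Proof of Lemma 1.* We have $P_n(A)\le P_{n'}(A)+1/N\le P(A^r)+2/N$, which gives the second condition.

Now let $A$ be the union of those cubes of the grid of mesh $\Delta$ which contain a deleted point. Each of them, together with its neighbours, contains more than $N^2$ observations. So there are at most $3^dn/N^2$ such cubes, and $P(A^r)\le9^d/N$. Hence

$$n-\xi(\mathbb T)\le Mg+(9^d+2)n/N\le nN^{-3/4}.\qquad\square$$

In Section 5 the blocks will be considered under conditional laws, where we control only some of their points. This motivates the next definition.

(2.3) *Definition.* A *scheme* is a family of at most $M$ pairs of random counting measures $\xi_i^\circ\le\xi_i$ on $\mathbb T$. The points of $\xi_i^\circ$ are called *marked*. With $\xi=\sum\xi_i$ and $\xi^\circ=\sum\xi_i^\circ$, we require that

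- $\xi(\mathbb T)\le n$ and $E(\xi-\xi^\circ)(\mathbb T)\le n/4$;
- $E\xi_i^\circ\le(4n/M)P$ for each $i$;
- $\xi_i^\circ(B(x,\Delta))\le N^2$ for each point $x$ of $\xi_i^\circ$.

We write $E^*$ for the expectation when the pairs $(\xi_i,\xi_i^\circ)$ keep their laws but are made independent.

(2.4) *Notation.* We write $\|Y\|_\otimes\le\Gamma$ if $Y$ is an integral, with respect to a complex measure of total variation at most $\Gamma$, of products $\prod_i\psi_i(\xi_i)$ with $|\psi_i|\le1$. This norm is submultiplicative.

**Proposition 1.** *(Local tests). For every scheme there are real statistics $Y_z$, $z\in\mathbb T$, such that $Y_z$ depends only on the restrictions of the $\xi_i$ and $\xi_i^\circ$ to $Q_z$, and $Y=\int Y_z\,dz$ satisfies:*

(a) $E^*Y\ge1$;

(b) $Y\le1/4$ *whenever $\xi$ is balanced;*

(c) $|Y_z|\le N(1+\xi(Q_z))$; *moreover $\|Y\|_\otimes\le MN^4$ if all points are marked.*

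The construction is explicit and depends measurably on the law of the scheme. If $E\xi(\mathbb T)\le3n/4$, we simply take $Y_z=4(1-\xi(Q_z)/(n\Delta^d))$, so that $Y=4(1-\xi(\mathbb T)/n)$. In the next two sections we may therefore assume that

$$E\xi^\circ(\mathbb T)\ge n/2.\tag{2.5}$$

We shall use two standard facts. The first is the inequality of Le Cam (1960). If independent point processes have at most one point each, present with probabilities $p_i$, then their sum is within $\sum p_i^2$, in total variation, of the Poisson process with the same intensity. The second is that, when $1/\delta$ is an integer,

$$\int W_z\,dz=\delta^d\int\sum_{z'\in z+\delta\mathbb Z^d/\mathbb Z^d}W_{z'}\;dz.\tag{2.6}$$

## 3. The Test in Dimension $d\ge3$

Here it is enough to look for overfull cubes. Let $c_2$ be a small constant, and put

$$\delta=\lceil(n/(c_2\mu))^{1/d}\rceil^{-1},\qquad K=n\delta^d\in[2^{-d}c_2\mu,\ c_2\mu],\qquad m=\lceil2^dK\rceil .$$

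With $Q=z+[-\delta/2,\delta/2)^d$, we set

$$W_z=(\xi(Q)-m)_+,\qquad Y_z=N^{1/2}W_z/K .$$

*Proof of (a).* The function $z\mapsto E\xi^\circ(Q)$ is at most $4K$, and its mean is at least $K/2$ by (2.5). So it is at least $K/4$ on a set of measure at least $1/16$. Fix $z$ in this set and let $w_a=\sum_i\Pr(\xi_i^\circ(Q)\ge a)$. Then $\sum_{a\ge1}w_a\ge K/4$.

If $\sum_{a>m}w_a\ge K/8$, then $E^*W_z\ge\sum_iE(\xi_i^\circ(Q)-m)_+\ge K/8$.

Otherwise $w_a\ge w:=K/(16a^2)$ for some $a\le m$. Put $k=\lfloor m/a\rfloor+1\le2m/a$. We have $W_z\ge1$ as soon as $k$ blocks satisfy $\xi^\circ_i(Q)\ge a$. Le Cam's inequality gives

$$E^*W_z\ge e^{-w}(w/k)^k-\frac{16K^2}{M}\ge e^{-K}(2^{d+6}a)^{-2m/a}-\frac{16K^2}{M}\ge e^{-CK}-\frac{16K^2}{M}.$$

This exceeds $N^{-1/4}$ if $c_2$ is small. Thus $E^*Y\ge N^{1/4}/(16K)\ge1$.

*Proof of (b).* Choose $c_0$ so that $r\le\delta/2$. In a grid of mesh $\delta$, let $A$ be the union of the cubes of $\xi$-mass greater than $m$. Then $P(A^r)\le2^dP(A)$, so the sum of $W_{z'}$ over the grid is at most $\xi(A)-nP(A^r)\le nN^{-3/4}$. By (2.6), $Y\le N^{-1/4}$.

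*Proof of (c).* The first bound is clear. For the second, write $S=\xi(Q)$ and

$$(S-m)_+=S-m+\sum_{0\le a<m}(m-a)\int_0^1e^{2\pi \mathrm it(S-a)}\,dt .$$

This gives $\|W_z\|_\otimes\le MN^2+m+m^2$. $\square$

## 4. The Test in the Plane

*Choice of a Range of Scales*

A block may be clustered at any scale. We select a range of scales over which the clusters change little. The range may be short, but then the clusters are heavy, and this compensates.

Let $m_0=1$ and $m_{p+1}=2m_p^{33/32}$, so that

$$m_p^{1/32}=2^{(33/32)^p-1}.\tag{4.1}$$

Given $m$, $k$ and $\delta$, call a point $x$ of $\xi_i^\circ$ *typical* if

$$\xi_i^\circ(B(x,8^{-2k}\delta))\ge m\qquad\text{and}\qquad\xi_i^\circ(B(x,\delta))\le2m^{33/32}.$$

**Lemma 2.** *There are $m=m_p\le N^2$, an integer $k\ge\max(2,\ \mu/(8(p+2)^2))$, and $\delta=8^{-j}\Delta$ with $j$ an integer in $[0,\mu-2k]$, such that the expected number of typical points is at least $n/(8(p+2)^4)$.*

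*Proof of Lemma 2.* For a point $x$ of $\xi_i^\circ$, the masses $\xi_i^\circ(B(x,8^{-j}\Delta))$, $0\le j\le\mu$, are nonincreasing and lie in $[1,N^2]$. Only indices $p\le C\log\mu$ have $m_p\le N^2$. For these,

$$k_p:=\lfloor\mu/(4(p+2)^2)\rfloor\ge\max\big(2,\ \mu/(8(p+2)^2)\big).$$

Since $\sum_p(p+2)^{-2}<1$, there is a $p$ for which at least $4k_p$ consecutive masses lie in $[m_p,m_{p+1})$. The corresponding values of $j$ include an interval $[2k_pl,\,2k_p(l+1)]$, with $l$ an integer and $0\le l<4(p+2)^2$. We then say that $x$ has type $(p,l)$.

By (2.5) and the inequality $\sum_p4(p+2)^2/(8(p+2)^4)<1/2$, some type has expected count at least $n/(8(p+2)^4)$. Take $k=k_p$ and $j=2k_pl$. $\square$

*Polygonal Lines and their Cores*

Fix $z$, take it as the origin, and let $Q=[-\delta/2,\delta/2)^2$, with coordinates $(u,v)$. Put $\theta=k^{-1/2}$. For $0\le j<k$, let $\mathscr D_j$ be the partition of $[-\delta/2,\delta/2)$ into $8^j$ equal intervals. For such an interval let $\Lambda_I(u)=\operatorname{dist}(u,I^c)$. Given signs $\sigma=(\sigma_I)$, define

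$$h_j=\theta\sum_{l<j}\ \sum_{I\in\mathscr D_l}\sigma_I\Lambda_I,\qquad A_\sigma=\{(u,v)\in Q:\ v<h_k(u)\}.$$

We have $|h_k|\le\frac47\theta\delta<\delta/2$. The derivatives $\Lambda_I'$ are orthogonal Haar functions, so $\int (h_k')^2=\theta^2k\delta=\delta$. Hence, *for every $\sigma$, the graph of $h_k$ has length at most $2\delta$*.

For $I\in\mathscr D_j$ we define the *core* and the *inner core*, both subsets of $Q$:

$$C_I=\{u\text{ in the middle half of }I,\ \ |v-h_j(u)|\le\theta|I|/8\},$$

$$C_I'=\{u\text{ in the middle quarter of }I,\ \ |v-h_j(u)|\le\theta|I|/16\}.$$

They depend only on the signs of the strict ancestors of $I$. Their areas are $\theta|I|^2/8$ and $\theta|I|^2/32$.

Over the middle half of $I$ we have $|h_{j+1}-h_j|\ge\theta|I|/4$. All later graphs and cores are within vertical distance $\theta|I|/14$ of $h_{j+1}$. As $\frac14-\frac1{14}>\frac18$, we obtain:

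(4.2) *The cores of strictly nested intervals are disjoint. The core $C_I$ is contained in $A_\sigma$ if $\sigma_I=1$, and is disjoint from $A_\sigma$ if $\sigma_I=-1$.*

Moreover $|h_j'|\le\sqrt k$ and $8^{-2k}\delta\le|I|/(32k)$, so that

$$B(x,8^{-2k}\delta)\subset C_I\quad\text{for all }x\in C_I'.\tag{4.3}$$

*Biased Signs*

Each block with $\xi_i^\circ(Q)\ge m$ chooses a *representative* $y_i$, uniformly among its marked points in $Q$. These choices are independent. Let $\Pi$ be the point process of the representatives and $w=E\Pi$ its intensity. By (2.3), $w\le4nP/m$. For $I\in\mathscr D_j$ put

$$\phi_j=\left(\frac{2m^{1/8}}{n\theta|I|^2}\right)^{1/2}.$$

Then $w(C_I)\phi_j^2\le1$. Also $\phi_j\le1$, because $m^{1/8}\le N^{1/4}$, $n|I|^2\ge N^{1/2}/4$ and $\theta\ge\mu^{-1/2}$.

Given a counting measure $\pi$ on $Q$, draw the signs generation by generation. Conditionally on the earlier generations, the signs of $\mathscr D_j$ are independent, with

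$$\Pr(\sigma_I=\pm1)=\tfrac12\Big(1\pm\sin\big(\phi_j\,\pi(C_I)-w(C_I)\sin\phi_j\big)\Big).\tag{4.4}$$

Let $f(x;\pi)$ be the probability that $x\in A_\sigma$ under this rule, minus the same probability for independent fair signs. Then $|f|\le1$. We write $E_\sigma$ for the expectation over fair signs.

**Lemma 3.** *Let $\tilde\Pi$ be a Poisson process with intensity $w$. For all $x,y\in Q$ we have $Ef(x;\tilde\Pi)=0$ and*

$$Ef(x;\tilde\Pi+\delta_y)\ \ge\ \frac14\sum_{j<k}\phi_j\sum_{I\in\mathscr D_j}E_\sigma\big[\mathbb 1_{C_I}(x)\mathbb 1_{C_I}(y)\big].$$

*Proof of Lemma 3.* Let $x=(u,v)$. Only the signs $\sigma_0,\dots,\sigma_{k-1}$ of the intervals containing $u$ matter. Fix their values. The corresponding cores $C_0,\dots,C_{k-1}$ are then fixed disjoint sets. The probability of these values is the product of $k$ factors (4.4), which are independent under the Poisson law.

We have

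$$E\exp\Big(\mathrm i\big(\phi_j\tilde\Pi(C_j)-w(C_j)\sin\phi_j\big)\Big)=e^{-w(C_j)(1-\cos\phi_j)},$$

which is real. So each sine in (4.4) has mean zero, and the first assertion follows.

If a point is added in $C_j$, the mean of the $j$-th sine becomes

$$t_j=e^{-w(C_j)(1-\cos\phi_j)}\sin\phi_j\ge e^{-1/2}(\sin1)\,\phi_j\ge\phi_j/2 .$$

Since $y$ lies in at most one of the cores,

$$Ef(x;\tilde\Pi+\delta_y)=\sum_jE_\sigma\big[t_j\,\mathbb 1_{C_j}(y)\,\sigma_j\,\mathbb 1_{\{v<h_k(u)\}}\big].$$

In the $j$-th term, average first over $\sigma_j$. Neither $t_j$ nor $C_j$ depends on $\sigma_j$, and $h_k(u)$ is nondecreasing in it. So the average of $\sigma_j\mathbb 1_{\{v<h_k(u)\}}$ is always nonnegative. By (4.2) it equals $1/2$ when $x\in C_j$. $\square$

*End of the Proof of Proposition 1*

Let $f_z(x)$ be the mean of $f(x;\Pi)$ over the choice of the representatives. We set

$$W_z=\int_Qf_z\,d(\xi-nP),\qquad Y_z=\frac{W_z}{c_1\mu^{3/4}\,\delta\sqrt n},$$

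where $c_1$ is the absolute constant in (4.5) below. The denominator is at least one, since $\delta\sqrt n\ge N^{1/4}/2$.

*Proof of (a).* A block has a representative with probability at most $4N/M$. Let $\Pi^{i}$ be the process of the representatives of the blocks other than $i$. Under $E^*$ it is independent of block $i$ and of $y_i$. By Le Cam's inequality, both $\Pi$ and $\Pi^i$ are within $20N^2/M$ of $\tilde\Pi$ in total variation.

Replace $\Pi^i$ by an independent $\tilde\Pi$ in the integral against $\xi_i$, and replace $\Pi$ by $\tilde\Pi$ in the integral against $nP$. After integration in $z$, the total error is at most $80N^3/M$.

After this replacement, Lemma 3 shows that the integral against $nP$ has mean zero, and so has the contribution of a block without representative. The remaining contributions have mean at least

$$\frac14\sum_j\phi_j\sum_{I\in\mathscr D_j}E_\sigma\sum_iE\left[\mathbb 1_{\{\xi_i^\circ(Q)\ge m\}}\ \frac{\xi_i^\circ(C_I)^2}{\xi_i^\circ(Q)}\right].$$

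Suppose that $C_I'$ contains a typical point of block $i$. Then $\xi_i^\circ(C_I)\ge m$ by (4.3), and $\xi_i^\circ(Q)\le2m^{33/32}$. So the bracket is at least $\frac12m^{-1/32}$ times the number of typical points of block $i$ in $C_I'$.

For fixed $\sigma$, the set $C_I'$ moves by translation with $z$, whereas $\phi_j$ and the typical points do not depend on $z$. Integrating in $z$ and using Lemma 2, we get

$$E^*\!\int W_z\,dz+\frac{80N^3}{M}\ \ge\ \frac{m^{-1/32}\,n}{64(p+2)^4}\sum_{j<k}8^j\,\frac{\theta(8^{-j}\delta)^2}{32}\,\phi_j\ \ge\ c\,\frac{m^{1/32}}{(p+2)^4}\,k^{3/4}\,\delta\sqrt n .$$

Now $k\ge\mu/(8(p+2)^2)$, and $m_p^{1/32}(p+2)^{-11/2}$ is bounded below by (4.1). Hence there is an absolute constant $c_1>0$ such that

$$E^*\!\int W_z\,dz\ge c_1\mu^{3/4}\delta\sqrt n.\tag{4.5}$$

*Proof of (b).* Applying (2.2) to a set and to its complement gives

$$|\xi(A)-nP(A)|\le nP((\partial A)^r)+2nN^{-3/4}.$$

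The sum of the functions $f_{z'}$ over a grid of mesh $\delta$ is a difference of two averages of indicator functions. Each of the sets $A$ involved consists of one set $A_\sigma$ in each square of the grid. Its boundary is covered by $\delta^{-2}$ connected polygonal sets of length at most $6\delta$. Since $r\le\delta$, we have $P((\partial A)^r)\le Cr/\delta$. By (2.6),

$$Y\le\frac{C\,r\sqrt n+4\delta\sqrt n\,N^{-3/4}}{c_1\mu^{3/4}}\le\frac{Cc_0+4N^{-1/4}}{c_1}.$$

This is at most $1/4$ if $c_0$ is small.

*Proof of (c).* The first bound follows from $|f_z|\le1$. For the second, split $W_z$ according to the interval of $\mathscr D_{k-1}$ containing $u$ and to the $k$ signs along its branch. There are at most $16^k\le N$ terms. Each has the form $(q-2^{-k})(\xi-nP)(A)$, where $A\subset Q$ is a fixed set and $q$ is the mean, over the representatives, of a product of $k$ factors (4.4).

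Expand the sines into exponentials. The absolute values of the coefficients add up to at most one, and the mean of each exponential factorizes over the blocks. So $\|q\|_\otimes\le1$. Also $\|(\xi-nP)(A)\|_\otimes\le MN^2+N$. Therefore $\|Y\|_\otimes\le4MN^3$. $\square$

## 5. Absolute Regularity (Proof of Theorem 1)

Making all the blocks independent by coupling would cost $M\beta(g)$, which need not be small. Instead we reveal the contents of random cubes, one after another. Conditionally on what has been seen, most cuts between blocks separate the contents of the next cube into almost independent parts, with an error which is a negative power of $N$.

**Lemma 4.** *Let $\mathbb P$ and $\mathbb Q$ be two laws for $(V_1,\dots,V_R)$. Let $p_l$ and $q_l$ be their transition kernels from $(V_1,\dots,V_l)$ to $V_{l+1}$, and let $\chi_l=1-\int\sqrt{dp_l\,dq_l}$. Then*

$$\mathbb P\Big(\sum_{0\le l<R}\chi_l>t\Big)\le\|\mathbb P-\mathbb Q\|+e^{-t}.$$

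*Proof of Lemma 4.* The measure $\sqrt{d\mathbb P\,d\mathbb Q}$ is the composition of the kernels $\sqrt{dp_l\,dq_l}$, whose masses are $1-\chi_l\le e^{-\chi_l}$. Integrating backwards gives $\int\exp(\sum\chi_l)\sqrt{d\mathbb P\,d\mathbb Q}\le1$. So the event has mass at most $e^{-t}$ for this measure, and hence for the smaller measure $\mathbb P\wedge\mathbb Q$. $\square$

Let $\mu$ be the largest integer satisfying (2.1). We may assume that $n$ is large. Write $\beta=\beta(g)$ and $R=N^{50}$.

Let $z_1,\dots,z_R$ be independent uniform points of $\mathbb T$, independent of the sample. Let $V(z)$ be the set of pairs $(s,x_s)$ with $s\in\bigcup J_i$ and $x_s\in B(z,2\Delta)$. The part of $V(z)$ indexed by $J_i$ determines the restriction of $\xi_i$ to $Q_z$. Put $V_l=(z_l,V(z_l))$ and $\mathscr F_l=\sigma(V_1,\dots,V_l)$.

*Good Cuts*

Fix $i<M$. Let $\mathbb P$ be the law of $(V_1,\dots,V_R)$. Let $\mathbb Q$ be its law when the observations of $J_1,\dots,J_i$ are made independent of those of $J_{i+1},\dots,J_M$. Then $\|\mathbb P-\mathbb Q\|\le\beta$.

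Given the $z_l$, the data consist of a function of the first group and a function of the second. So under $\mathbb Q$ the two groups remain independent given $\mathscr F_l$. We may therefore choose $q_l$ so that, for every history, $z$ is uniform and the two parts of $V(z)$ are independent given $z$.

Call cut $i$ *good at step $l$* if $\chi_l\le N^{-48}$. This event belongs to $\mathscr F_l$. Lemma 4 with $t=N$ gives

$$\frac1R\sum_{l<R}\Pr(\text{cut }i\text{ is not good at step }l)\le\beta+2/N.\tag{5.1}$$

For a good cut, $\|p_l-q_l\|\le\sqrt{2\chi_l}\le\sqrt2N^{-24}$. A law within $\varepsilon$ of some product law is within $3\varepsilon$ of the product of its own marginals.

The good cuts divide the blocks into *runs*. Let $p_l^z$ be the conditional law of $V(z)$ given $\mathscr F_l$, and let $p_l^{z*}$ be the product of its marginals on the runs. Separating the runs one at a time, we get

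$$\int\|p_l^z-p_l^{z*}\|\,dz\le3\sqrt2\,MN^{-24}\le5N^{-14}.\tag{5.2}$$

*Marked Points*

Fix $s$ and $l$. The joint law of $(x_{s'})_{s'\le s-g}$, $x_s$ and $(x_{s'})_{s'\ge s+g}$ is within $2\beta$ of the product of the three marginals. The probability that some index $s'$ with $|s'-s|<g$ appears in $V_1,\dots,V_l$ is at most $2gR(4\Delta)^d\le1/N$.

Hence the joint law of $x_s$ and $(V_1,\dots,V_l)$ is within $2\beta+1/N$ of a product law with first factor $P$. The conditional law $P_{s,l}$ of $x_s$ given $\mathscr F_l$ thus satisfies

$$E\|P_{s,l}-P\|\le4\beta+2/N.$$

The Hahn decomposition of $P_{s,l}-2P$ gives a set $G_{s,l}$, depending measurably on $\mathscr F_l$, such that $P_{s,l}\le2P$ on $G_{s,l}$ and $P_{s,l}(G_{s,l}^c)\le2\|P_{s,l}-P\|$.

At step $l$, merge the measures $\xi_i$ within each run. Mark a point $x_s$ of $\xi$ if its run consists of a single block and $x_s\in G_{s,l}$. By (5.1) and the preceding estimate, the expected number of unmarked points, averaged over $l$, is at most $n(10\beta+8/N)$.

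Call step $l$ *favourable* if the conditional expectation of this number given $\mathscr F_l$ is at most $n/4$. Two applications of Markov's inequality give

$$\Pr(\text{more than }R/3\text{ steps are unfavourable})\le120\beta+96/N.\tag{5.3}$$

*Comparison of Two Martingales*

At a favourable step, the merged and marked measures form a scheme under the conditional law given $\mathscr F_l$. Let $Y_z^{(l)}$ and $Y^{(l)}$ be the statistics of Proposition 1 for this scheme. At an unfavourable step, set them equal to zero.

Since $\xi(Q_z)\le MN^2$, property (c) gives $|Y_z^{(l)}|\le2N^{13}$. Then (a) and (5.2) give

$$E(Y^{(l)}\mid\mathscr F_l)\ge1-20/N\ge3/4\quad\text{at a favourable step.}\tag{5.4}$$

Put $D_l=Y^{(l)}_{z_{l+1}}$, which is $\mathscr F_{l+1}$-measurable. The variables $D_l-E(Y^{(l)}\mid\mathscr F_l)$ are martingale differences for $(\mathscr F_l)$. The variables $D_l-Y^{(l)}$ are martingale differences for the filtration generated by the whole sample and $z_1,\dots,z_l$. Consequently

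$$\Big\|\frac1R\sum_{l<R}\big(Y^{(l)}-E(Y^{(l)}\mid\mathscr F_l)\big)\Big\|_{L^2}\le\frac{4N^{13}}{\sqrt R}=4N^{-12}.\tag{5.5}$$

If $\xi$ is balanced, all the $Y^{(l)}$ are at most $1/4$ by (b). Outside the event in (5.3), the average of their conditional expectations is at least $1/2$ by (5.4). Lemma 1, (5.5) and Chebyshev's inequality now yield

$$\Pr(\rho_n<r)\le\Pr(\xi\text{ is balanced})\le120\beta+C/N .$$

Since $\mu\ge c\,Ln$ and $N\ge n^{\gamma}$, Theorem 1 is proved. $\square$

## 6. Strong Mixing (Proof of Theorem 2)

Let $\mu$ be the largest integer with $N^{60d}\le e^{\kappa_n}$. We may assume that $\kappa_n$ is large. Then (2.1) holds and $\alpha(g)\le N^{-60d}$. With all points marked, the $\xi_i$ of Section 2 form a scheme. Let $Y$ be its test.

We first bound the variance of $Y$ for independent blocks. Replace $\xi_i$ by an independent copy $\xi_i'$, and call the new statistics $Y_z'$ and $Y'$. Then $Y_z=Y_z'$ unless $(\xi_i+\xi_i')(Q_z)>0$. This exception concerns a set of $z$ of measure at most $4N/M$, and for each $z$ it has probability at most $4N/M$. When it occurs, (c) gives

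$$|Y_z-Y_z'|\le2N(1+N^2+S),\qquad S=\sum_{j\ne i}\xi_j(Q_z).$$

Here $S$ is independent of $(\xi_i,\xi_i')$, and $E^*S^2\le N^2+N^3$. By the Cauchy–Schwarz inequality, $E^*(Y-Y')^2\le CN^6(N/M)^2$. The Efron–Stein inequality gives

$$E^*(Y-E^*Y)^2\le CN^8/M=CN^{-2}.$$

To return to the true law we use the inequality of Volkonskii and Rozanov (1959): for complex functions with $|\psi_i|\le1$,

$$\Big|E\prod_i\psi_i(\xi_i)-\prod_iE\psi_i(\xi_i)\Big|\le16M\alpha(g).$$

Since $\|(Y-E^*Y)^2\|_\otimes\le4M^2N^8$, we obtain

$$E(Y-E^*Y)^2\le CN^{-2}+64N^{38}\alpha(g)\le CN^{-2}.$$

By (a), (b) and Lemma 1,

$$\Pr\big(\rho_{n'}<r\text{ for some }n'\in[n,n+n/N]\big)\le CN^{-2}.\tag{6.1}$$

This proves the first assertion.

For a polynomial mixing rate, $N=N(n)\ge n^{\varepsilon}$ for large $n$, with $\varepsilon=\varepsilon(a,d)>0$. Define $n_{k+1}=n_k+\lceil n_k/N(n_k)\rceil$, starting from a large $n_1$. Then

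$$\sum_kN(n_k)^{-2}\le\sum_k(n_{k+1}-n_k)\,n_k^{-1-\varepsilon}<\infty .$$

The almost sure assertion follows from (6.1) and the Borel–Cantelli lemma. $\square$

## B. Strongly Mixing Sequences Which Converge Faster

We send the observations down a binary tree of boxes. Each box directs them into its two halves according to a sequence of signs from which large deviations have been removed. The removal creates only a small maximal correlation between past and future, and this quantity does not grow with the number of boxes.

## 7. Sequences of Signs Without Large Deviations

The *maximal correlation* of two random elements is the supremum of the correlations between square integrable functions of them. We use two classical properties.

- If $X$ and $Z$ are independent given $Y$, the maximal correlation of $(X,Z)$ is at most the product of those of $(X,Y)$ and $(Y,Z)$.
- For independent pairs $(X_v,Z_v)$, the maximal correlation between the families $(X_v)$ and $(Z_v)$ is the largest of those of the pairs (Witsenhausen (1975)).

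**Lemma 5.** *For each sufficiently large $K$ there are an integer $T\in[e^{K/1100},e^{K/900}]$ and a stationary sequence of signs $(b_s)_{s\in\mathbb Z}$, with the same law as $(-b_s)$, such that $S_l=b_1+\dots+b_l$ satisfies:*

(i) $|S_l|\le2K^{2/5}l^{3/5}$ *for all $l\le T$;*

(ii) *for each $l>T$, this inequality fails with probability at most $\exp(-l^{1/20})$;*

(iii) *for $g\ge0$, the maximal correlation between $(b_s)_{s\le0}$ and $(b_s)_{s>g}$ is at most $\varepsilon^{1+\lfloor g/T\rfloor}$, where $\varepsilon=e^{-K/50}$.*

The law we construct is the measure of maximal entropy (Parry (1964)) of a subshift of finite type.

*Proof of Lemma 5.* Let $\tau_u=2^{(12/11)^u}$ for $0\le u\le U$, where $U$ is the largest index with $\tau_U\le e^{K/1000}$. Then $U=O(\log K)$. Put

$$t_u=\lfloor K\tau_u\rfloor,\qquad H_u=K\tau_u^{11/20},\qquad T=t_U .$$

The integer $T$ lies in the stated range. A word of signs is *admissible* if, for each $u$, every sum of at most $t_u$ consecutive letters has modulus at most $H_u$. It is *calm* if the same holds with $H_u/2$. By Hoeffding's inequality, a word of at most $T$ fair signs fails to be calm with probability at most

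$$2(U+1)T^2e^{-K/8}\le\zeta:=e^{-K/10}.$$

*Counting admissible words.* We use an induction familiar from the local lemma; see Rosenfeld (2020). Let $Z_l$ be the probability that $l$ fair signs form an admissible word. We claim that $Z_{l+1}\ge(1-2\zeta)Z_l$. If admissibility is lost at letter $l+1$, then the last $\min(T,l+1)$ letters are not calm and the preceding ones are admissible. So, by induction,

$$Z_l-Z_{l+1}\le\zeta Z_{(l+1-T)_+}\le\zeta(1-2\zeta)^{-T}Z_l\le2\zeta Z_l .$$

Let $\nu_l$ be the uniform law on admissible words of length $l\ge T$. Since $Z_{l-T}/Z_l\le1+4T\zeta$, we have:

(7.1) *Under $\nu_l$, the first $T$ letters have density at most $1+4T\zeta$ with respect to fair signs. The same holds for the last $T$ letters.*

*Continuing a word.* Fix an admissible word $x$ of length at least $T$. We show that, for $l'\ge T$,

$$\nu_{l'}\{y:\ xy\text{ is admissible}\}\ge s_0:=e^{-K/60}.\tag{7.2}$$

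Let $a_u$ and $-a_u'$ be the largest and the smallest sum of a suffix of $x$ of length at most $t_u$, the empty suffix included. Define

$$B_u=\bigcap_{v\ge u}\,[-H_v+a_v',\ H_v-a_v].$$

These intervals contain $0$ and increase with $u$. The difference of two suffix sums is, up to sign, a sum of consecutive letters, so $a_v+a'_{v'}\le H_{\max(v,v')}$. Hence $B_u$ has length at least $H_u$.

Put $t_{-1}=0$. If $y$ is admissible and its partial sums lie in $B_u$ during each period $(t_{u-1},t_u]$, then $xy$ is admissible.

Consider a walk with fair steps. At the start of period $u$, select a side of its position on which $B_u$ extends for at least $H_u/2$. If the position is outside $B_u$, select either side. The walk stays weakly on the selected side throughout the period with conditional probability at least $1/(2t_u)$. It does so in all periods with probability at least

$$\prod_u(2t_u)^{-1}\ge(2K)^{-U-1}\tau_U^{-12}\ge e^{-K/70}.$$

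If moreover its first $T$ steps are calm, then by induction it lies in $B_u$ during each period $u$. By (7.1), the left side of (7.2) is at least $e^{-K/70}-\zeta-4T\zeta\ge s_0$. By symmetry, the same bound holds for continuation to the left.

*Correlation across a cut.* Let $l,l'\ge T$ and $\bar\nu=\nu_l\otimes\nu_{l'}$. Then $\nu_{l+l'}$ is $\bar\nu$ conditioned on the event $G$ that $xy$ is admissible. This event holds if the $T$ letters on each side of the cut are calm, so $\bar\nu(G^c)\le4\zeta$ by (7.1).

Let $\varphi(x)$ and $\psi(y)$ have mean zero and variance one under $\nu_{l+l'}$. By (7.2), $\bar\nu(\varphi^2)$ and $\bar\nu(\psi^2)$ are at most $1/s_0$. Also

$$|\bar\nu(\varphi)|=|\bar\nu(\varphi\mathbb 1_{G^c})|\le(4\zeta/s_0)^{1/2},$$

and likewise for $\psi$. Since $\varphi$ and $\psi$ are independent under $\bar\nu$,

$$\bar\nu(G)\,|\nu_{l+l'}(\varphi\psi)|=|\bar\nu(\varphi)\bar\nu(\psi)-\bar\nu(\varphi\psi\mathbb 1_{G^c})|\le\frac{4\zeta+2\sqrt\zeta}{s_0}.$$

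Thus the maximal correlation across any cut at distance at least $T$ from both ends is at most $\varepsilon$. Given $T$ consecutive letters, the letters to their left and to their right are independent. So the bound becomes $\varepsilon^{1+\lfloor g/T\rfloor}$ across a gap of $g$ letters.

*The stationary limit.* Index the words by intervals $[a,b]\subset\mathbb Z$. The restriction of $\nu_{[a,b+1]}$ to $[a,b]$ has a density with respect to $\nu_{[a,b]}$ which is at most $2$ and depends only on the last $T$ letters. By the correlation bound, increasing $b$ by one changes the mean of a fixed cylinder function by an amount exponentially small in $b$. This is uniform over all sufficiently negative $a$, and the same holds at the left end.

So $\nu_{[a,b]}$ converges as $a\to-\infty$ and $b\to\infty$. The limit is stationary, symmetric, carried by admissible sequences, and satisfies (iii).

*Proof of (i) and (ii).* For $l\le t_0$, (i) follows from $|S_l|\le l$. For $t_{u-1}<l\le t_u$ with $u\ge1$, we have $|S_l|\le H_u=K\tau_{u-1}^{3/5}\le K^{2/5}l^{3/5}$.

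For (ii) we use Theorem 2.1 of Fan, Jiang and Sun (2021). Consider a stationary Markov chain whose transition operator has norm at most $\varepsilon$ on centred $L^2$ functions. A sum of $k$ consecutive values of a centred function bounded by $H$ exceeds $t$ in modulus with probability at most

$$2\exp\Big(-\frac{1-\varepsilon}{1+\varepsilon}\,\frac{t^2}{2kH^2}\Big).$$

Apply this to successive words of $T$ letters, with $H=H_U$, $k=\lfloor l/T\rfloor$ and $t=K^{2/5}l^{3/5}$. The incomplete last word contributes at most $H_U\le t$. The resulting bound is $2\exp(-(l/K)^{1/10}/8)\le\exp(-l^{1/20})$. $\square$

## 8. Proof of Theorem 3

*Construction*

Halve the cube repeatedly, using the coordinates in cyclic order. There are $2^j$ boxes of depth $j$, with sides at most $2\cdot2^{-j/d}$.

Let $A$ be a large absolute constant and $K_j=A\lambda(2^j)$. To each box $v$ of depth $j$ attach a sequence $(b^v_s)$ given by Lemma 5 with $K=K_j$, and denote its other parameters by $T_j$ and $\varepsilon_j$. All these sequences are independent. Since $\lambda\ge LL$, we can choose $A$ so that

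$$T_j\ge(j+2)^{40},\qquad\sum_j\sqrt{\varepsilon_j}\le1.\tag{8.1}$$

Particles $1,2,\dots$ enter the cube in turn. The $l$-th particle to enter a box $v$ goes to one half or the other according to $b_l^v$. Let $x_s$ be the limit of the nested boxes of particle $s$.

The signs $b_1^v$ are independent and fair, so $x_1$ has law $P$. The passage of the first particle shifts each sequence by $0$ or $1$, and the shifts at depth $j$ depend only on the sequences of smaller depth. By induction on the depth, the shifted family has the original law. Hence $(x_s)$ is stationary.

*The Mixing Coefficients*

Fix $g$. Let $\alpha_j(g)$ be the strong mixing coefficient of the sequence of depth $j$ boxes of the particles. Then $\alpha_0(g)=0$ and $\alpha(g)=\sup_j\alpha_j(g)$. Let $g_j\ge0$ be a sure lower bound for the number of particles, among any $g-1$ consecutive ones, which enter any given box of depth $j$. We claim that

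$$\alpha_{j+1}(g)\le\alpha_j(g)+\varepsilon_j^{1+\lfloor g_j/T_j\rfloor}.\tag{8.2}$$

Take a past event and a future event at depth $j+1$, and condition on the depth $j$ boxes of all particles. In each sequence $b^v$ of depth $j$, the two events then use letters separated by a gap of at least $g_j$. By (iii) and the independence of these sequences, their conditional covariance is bounded by the last term of (8.2).

The conditional probability of the past event depends only on the boxes of the past particles. That of the future event depends only on the boxes of the future particles, because each $b^v$ is stationary. These two variables take values in $[0,1]$, so their covariance is at most $\alpha_j(g)$ in modulus. This proves (8.2).

We now show that the last term of (8.2) is at most $\sqrt{\varepsilon_j}\,e^{-\lambda(g)}$.

Suppose first that $4^jT_j>\sqrt g$. Then either $2^j>g^{1/8}$, in which case $K_j\ge A\lambda(g)/8$, or $T_j>g^{1/4}$, in which case $K_j\ge\max(A,225\log g)$. In both cases $K_j\ge100\lambda(g)$, and $g_j=0$ suffices.

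Suppose next that $4^jT_j\le\sqrt g$. A box with parameter $K$ which receives $l\ge\lceil32K\rceil$ successive particles sends at least $l/4$ of them to each half. To see this, split them into groups of between $\lceil32K\rceil$ and $2\lceil32K\rceil$ particles and apply (i). Since $(g-1)4^{-j}\ge T_j\ge\lceil32K_j\rceil$ and $K_j$ is nondecreasing, we may take $g_j=(g-1)4^{-j}$. The exponent in (8.2) is then at least $(g-1)/\sqrt g\ge1+\log g$, as $g\ge T_j^2$ is large. This suffices again.

Summing (8.2) and using (8.1), we get $\alpha(g)\le e^{-\lambda(g)}$.

*The Prokhorov Distance*

We use the dyadic transport of Ajtai, Komlós and Tusnády (1984). Let $n_v$ be the number of the first $n$ particles which enter $v$. By (8.1),

$$\sum_j2^j\sum_{l>T_j}\exp(-l^{1/20})<\infty .$$

So by (i) and (ii), almost surely only finitely many pairs $(v,l)$ violate the inequality in (i). Each $n_v$ tends to infinity with $n$. Hence, almost surely for large $n$, the two halves of every nonempty box $v$, of any depth $j$, receive $n_v(1\pm\vartheta_v)/2$ particles, where

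$$0\le\vartheta_v\le2(K_j/n_v)^{2/5}.$$

Let $A'$ be another large absolute constant, and let $J$ be the largest integer with $n2^{-J}\ge A'A\lambda(n)$. For $j\le J$ we have $K_j\le A\lambda(n)$. By induction on the depth $j\le J$,

$$n_v\ge\tfrac12\,n2^{-j},\qquad\vartheta_v\le2(2/A')^{2/5}\,2^{-2(J-j)/5}.$$

Indeed the first inequality implies the second, and the second bounds add up over $j\le J$ to at most $1/2$, which propagates the first.

Let $P^{(j)}$ be the probability measure which spreads the mass $n_v/n$ uniformly over each box $v$ of depth $j$. Then $P^{(0)}=P$. Within each box, the monotone rearrangement along the halved coordinate carries $P^{(j)}$ to $P^{(j+1)}$ and moves points by at most $2^{-j/d}\vartheta_v$. Finally $P^{(J)}$ is carried to $P_n$ with displacements at most $2\cdot2^{-J/d}$.

Composing these transports, and using $2/5>1/d$, we obtain

$$\rho_n\le C\,2^{-J/d}\sum_{u\ge0}2^{u(1/d-2/5)}\le C\Big(\frac{\lambda(n)}n\Big)^{1/d}.$$

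This completes the proof of Theorem 3. $\square$
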